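# The Exact Price of Computed Targets in Parallel Bayesian Optimization Using Satisficing Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Satisficing Thompson sampling-based parallel Bayesian optimization (STS-PBO) computes its target by minimizing an information rate plus $\beta$ times a squared regret. We determine how far the method can fall behind a target selected by hand. Consider $n$ evaluations and a Gaussian prior with variances at most one, and let $s=\sqrt{2\log n}$. Suppose that the best point of some shortlist of at most $n$ points has expected regret at most $as$. In the worst case over such priors and over noise levels up to order $s$, optimally tuned STS-PBO has mean regret $(\sqrt{a(1+a)}+o(1))s$. Its simple regret is $(\psi+o(1))s$, where $2\psi^3=a^2(1+2\psi)$. For small $a$ these are of order $a^{1/2}s$ and $a^{2/3}s$, so the method is not within any constant factor of the hand-picked target. The lower bounds hold for every number of workers and every rule that adapts $\beta$ to the data. The matching upper bounds use a fixed $\beta$, cover the synchronous and asynchronous settings, and involve neither an information ratio nor the size of the parameter space.

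## 1. Introduction

When a black-box function has far more candidate points than can be evaluated, Bayesian optimization (BO) has to settle for a good point rather than the best one. A designer can do this by hand, by drawing up a shortlist that fits the budget and aiming at its best member. Alternatively, the algorithm can decide for itself what to aim at.

Russo and Van Roy [2] introduce satisficing Thompson sampling (STS) for a target supplied by the designer. Arumugam and Van Roy [3] automate the choice by solving a rate-distortion problem with a Lagrange multiplier $\beta$ at every step. In [4] they report better rate-distortion trade-offs for computed targets than for hand-crafted ones. Song and Jiang [1] bring this method to Gaussian processes and to the parallel settings of [5]. For a suitable $\beta$ and every target $\tilde x$ with root-mean-square regret $\epsilon$, their Theorems 2 and 4 bound the regret per evaluation by

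$$2\sqrt{\Gamma\,\mathbb I(\tilde x;f)/n}+2\epsilon. \tag{1}$$

Here $\Gamma$ is $M\Gamma_{syn}$ for $M$ synchronous workers and $\Gamma_{asy}$ for asynchronous ones. They regard the computed target as better than a manual one, and propose a self-adaptive $\beta$ as future work.

Since (1) holds for every $\tilde x$, it may appear that the algorithm competes with every manual choice. However, $\Gamma$ bounds the information ratio of the targets that the algorithm computes, and an easily learned $\tilde x$ does not make it small. We know of no earlier result that settles the comparison. Recent work gives additive batch costs [6] and tail lower bounds [7] for ordinary Gaussian process Thompson sampling (TS), and studies hand-designed sequences of targets [8]. Soft maxima of Gaussian processes, which underlie the rate-distortion problem, are bounded in [9] without a sequential learner.

In this work, we compute the worst-case regret of STS-PBO as a function of the quality $a$ of the best shortlist. The main contributions are:

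(i) At the level of examples, we construct problems on which no rule for $\beta$ finds what a shortlist finds. The simplest has one known point and many independent standard normal points.

(ii) At the level of lower bounds, we prove a square-root law for the mean regret and a two-thirds-power law for the simple regret. Hence $\Gamma$ in (1) cannot be replaced by the size of the shortlist, even if the factors 2 are replaced by any constant.

(iii) At the level of upper bounds, we show that both laws are exact for every $a>0$, including the leading constant. Ordinary TS has no guarantee of this form.

Several ingredients are classical. A Lagrangian sees only a convex hull [10]. The optimality conditions of the rate-distortion problem [11] have the same form as those of log-optimal portfolios [12], and were used for pointwise bounds in lossy compression in [13]. The use of the optimal loss as a potential is from [3].

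Section 2 formulates the problem and Section 3 collects known tools. Section 4 constructs the examples, Section 5 states the bounds, and Section 6 discusses them. Section 7 concludes, and the proofs are in the appendix.

## 2. Problem formulation

Let $\mathcal X$ be finite, and let $f$ be a Gaussian process on $\mathcal X$ with any mean function and with $\operatorname{Var}f(x)\le1$. The $t$-th selected point returns $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim N(0,\eta^2)$. Write $f_*=\max f$ and $\Delta(x)=f_*-f(x)$. Throughout, $s=\sqrt{2\log n}$.

When $x_t$ is selected, the available data are $D_t=\{(x_i,y_i):i\in A_t\}$. A *schedule with $M$ workers* is an increasing sequence of sets $A_t\subseteq\{1,\dots,t-1\}$ with $|A_t|\ge t-M$ and $A_{n+1}=\{1,\dots,n\}$. This includes synchronous batches. By conditioning, it also includes asynchronous workers whose evaluation times are independent of everything else. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $D_t$. Each posterior is Gaussian with variances at most one.

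We use the two metrics of [1], the mean regret and the simple regret:

$$MR=\frac1n\sum_{t=1}^n\mathbb E\Delta(x_t),\qquad SR=\mathbb E\min_{t\le n}\Delta(x_t)\le MR.$$

A *shortlist* is a deterministic set $S\subseteq\mathcal X$, and its best point is a hand-picked target. Define

$$\Delta_S=\min_{x\in S}\Delta(x),\qquad \epsilon(K)=\min_{|S|\le K}\mathbb E\Delta_S.$$

For $a>0$, define $\varphi(a)$ and $\psi(a)$ as the positive solutions of

$$\varphi^2=a(1+a),\qquad \frac{2\psi^3}{1+2\psi}=a^2. \tag{2}$$

## 3. Satisficing Thompson sampling revisited

*3.1 The computed target*

A target $\tilde x$ is a random point generated from $f$. At step $t$, STS-PBO finds a target $\tilde x_t$ that minimizes

$$\mathbb I_t(\tilde x;f)+\beta_t\,\mathbb E_t\Delta(\tilde x)^2, \tag{3}$$

where $\mathbb I_t$ is mutual information under $\mathbb P_t$. It then draws $x_t$, with fresh randomness, from the marginal $q_t$ of $\tilde x_t$. As in the analyses of [1, 3], the minimization is exact. A *tuning rule* chooses $\beta_t\in(0,\infty)$ as any function of $D_t$, the prior, $\eta$, $n$ and the schedule. Ties are broken by a fixed function of the same inputs.

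For a distribution $\nu$ on $\mathcal X$, put $w_x=e^{-\beta\Delta(x)^2}$ and $W_\nu=\sum_x\nu(x)w_x$. The following lemma is classical [11].

**Lemma 1.** Fix a Gaussian law and $\beta>0$. Let $q$ be the marginal of an optimal target, $W=W_q$ and $\rho_x=w_x/W$. The optimal loss is $L=\mathbb E[-\log W]$, and $\mathbb P(\tilde x=x\mid f)=q(x)\rho_x$. Moreover, $\mathbb E\rho_x\le1$ for all $x$, with equality if $q(x)>0$.

*3.2 Gaussian tools*

We use the following standard facts [14, 15].

**(F1)** If $F(f)$ is $c$-Lipschitz in the supremum norm, then $\operatorname{Var}F\le c^2$ and $\mathbb P(\pm(F-\mathbb EF)>cu)\le e^{-u^2/2}$. This applies to $f_*$ with $c=1$ and to $\Delta_S$ with $c=2$.

**(F2)** The maximum of $n^{c+o(1)}$ independent standard normals is $(\sqrt c+o(1))s$, in mean and in probability.

**(F3)** $\mathbb E_PF\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$. In particular, $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$ for every event $E$.

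**(F4)** Let $\theta''$ have the standard Gaussian law $\mathcal N$ on $\mathbb R^d$ and be independent of a random vector $\theta$. For $\kappa\in[0,1]$, the divergence of the law of $\kappa\theta+\sqrt{1-\kappa^2}\,\theta''$ from $\mathcal N$ is at most $\kappa^2$ times that of the law of $\theta$.

## 4. Problems that hide a good shortlist

*4.1 The constructions*

Fix constants $G>r>0$ and a small $\delta>0$.

**Problem I.** There is a known point $o$ with $f(o)=(G-r)s$. There are also two groups of $\lceil n^{(G+\delta)^2}\rceil$ *decoys*, whose values are independent standard normals.

**Problem II.** Take Problem I with $G=1+r$. Fix $z\ge1+2r$ and let $\sigma=r/\sqrt{z^2-1-2r}\le1$. Using new independent standard normals $\theta_i$, add $K=\lfloor n^{1-3\delta}\rfloor$ *hidden points* with

$$f(h_i)=Gs-\sigma(zs-\theta_i)-4\delta s.$$

**Problem III.** Take Problem II with $z=1+2r$, and give each hidden point a *shadow* with

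$$f(h_i')=Gs-(zs-\theta_i)-3\delta s.$$

A shadow is normally poor, but it overtakes its hidden point whenever that point would otherwise be optimal.

In all three problems, each $x\ne o$ depends on a single standard normal *latent variable* $\theta$ through

$$f(x)=Gs-s\,d_x(\theta/s).$$

Here $d_x(v)$ is $G-v$ for a decoy, $\sigma(z-v)+4\delta$ for a hidden point, and $z-v+3\delta$ for a shadow.

*4.2 The convex envelope*

Informally, aiming at a latent variable of size $vs$ costs $v^2\log n$ nats, and $n$ evaluations can reach $v=1$. The loss (3) is linear in $(v^2,d^2)$, so it selects only points on the lower convex hull in those coordinates. Set

$$b=\frac{r^2}{G^2-r^2},\qquad v_*=\frac{G^2-r^2}{G}.$$

Then

$$(G-v)^2+bv^2=r^2+(1+b)(v-v_*)^2. \tag{4}$$

The hull generated by the known point and the decoys is therefore described by

$$\ell(v)=\begin{cases}\sqrt{r^2-bv^2},&0\le v\le v_*,\\ (G-v)_+,&v\ge v_*.\end{cases}$$

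If $v_*>1$, the target jumps from $v=0$ to an unreachable level as $\beta$ grows. The reachable levels in between are skipped.

We call a latent variable *masked up to $Z$* if every point $x$ that depends on it satisfies $d_x(v)\ge\ell(v)+3\delta$ for $0\le v\le Z$.

**Lemma 2.** In Problem I, if $1<Z<v_*$ and $\delta$ is small enough, every latent variable is masked up to $Z$. In Problems II and III, every $\theta_i$ is masked up to $z$.

## 5. Theoretical analysis

*5.1 Lower bounds for every tuning rule*

Let $\mathcal G_k$ be the event that, for every $v\in[0,G]$, at least a fraction $s^{-2}e^{-v^2s^2/2}$ of decoy group $k$ has value at least $vs$. Let $\mathcal G=\mathcal G_1\cap\mathcal G_2$ and $\Xi=\max_x\Delta(x)$. Since $|\mathcal X|=n^{O(1)}$ and the means are $O(s)$, we have $\mathbb E\Xi=O(s)$. Call $\mathbb P_t$ *regular* if

$$\mathbb P_t(\mathcal G^c)\le n^{-3}\quad\text{and}\quad\mathbb E_t\Xi\le\mathbb E\Xi+s.$$

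In this subsection, "large $n$" and $o(1)$ are uniform over the tuning rule, the schedule and the permitted noise levels.

**Lemma 3.** Let $n$ be large and $\mathbb P_t$ regular. Suppose that $\theta$ is masked up to $Z>1+\delta$ and that $\mathbb E_t\theta\le\delta s$. Then for every $\beta_t>0$ and every point $x$ depending on $\theta$,

$$q_t(x)\le2n^{-3}+2n^{-(Z-\delta)^2}.$$

If $x$ is a hidden point of Problem III, then $q_t(x)\le2n^{-3}$.

A masked variable is thus observed only a bounded number of times, which gives the next lemma.

**Lemma 4.** With probability $1-o(1)$, all posteriors are regular. Moreover, consider a family of latent variables masked up to $Z>1+\delta$. There is a constant $\eta_0$ such that for $\eta\ge\eta_0$, with probability $1-o(1)$, we have $\mathbb E_t\theta\le\delta s$ for all $t\le n$ and all $\theta$ in the family.

**Theorem 1.** (Lower bound on the mean regret) Let $0<r<\varphi(a)$. There are constants $c>0$ and $\eta_0$ such that, for large $n$, an instance of Problem I has $\epsilon(n^{1-c})\le as$, while for every $\eta\ge\eta_0$, every schedule and every tuning rule,

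$$\mathbb E\Delta(x_t)\ge rs\qquad\text{for all }t\le n.$$

**Theorem 2.** (Lower bound on the simple regret) Let $0<r<\psi(a)$. There are constants $c>0$ and $\eta_0$ such that, for large $n$, an instance of Problem III has $\epsilon(n^{1-c})\le as$, while $SR\ge rs$ for every $\eta\ge\eta_0$, every schedule and every tuning rule.

**Theorem 3.** (Every noise level) Let $r>0$ and $z=\max\{1+2r,\sqrt2\}$, and suppose that

$$\frac{r(z-1)}{\sqrt{z^2-1-2r}}<a.$$

Then the conclusion of Theorem 2 holds on Problem II, whose points are independent, for every $\eta\ge0$.

When $\psi(a)>(\sqrt2-1)/2$, which holds for $a\ge0.113$, Theorem 3 allows $r$ arbitrarily close to $\psi(a)$. As $a\to0$, it allows $r/a\to1+\sqrt2$.

The shortlists in these theorems are easy to use. Evaluating each member once gives $SR\le as$. For the mean regret, sample the shortlist uniformly until $n^{1-c/2}$ results have returned, and then commit to the best empirical average. This gives $MR\le(a+o(1))s$ whenever $M=o(n)$ and $\eta=O(s)$.

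*5.2 Matching upper bounds for every Gaussian prior*

Now let the prior be arbitrary. Fix $r>a$ and use the constant multiplier

$$\beta=\frac1{2(r^2-a^2)}. \tag{5}$$

Put $u=\sqrt s$. An event is *overwhelming* if its complement has probability at most $e^{-cs}$ for large $n$, for some constant $c>0$. Constants in this subsection do not depend on $\mathcal X$, the Gaussian law or the schedule.

In the notation of Lemma 1, define

$$J=\sqrt{2(\log\rho_{\tilde x})_+},\qquad Q(v)=\min\big\{d:\ q\{x:\Delta(x)\le d\}\ge e^{-v^2/2}\big\}.$$

Thus $J^2/2$ is the information spent on the realized target, and $Q(v)$ is the regret reached by about $e^{v^2/2}$ draws from $q$. The next lemma says that, whatever the correlations, stopping at level $v$ instead of $J$ costs little more than $J-v$.

**Lemma 5.** For any constant $C$, the following event is overwhelming: either $J>Cs$, or for all integers $v\in[u,Cs]$,

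$$Q(v)\le\Delta(\tilde x)+(J-v)_++10u.$$

**Corollary 1.** Suppose that $L\le\beta(rs+u)^2$, and let $v_0=\lceil rs(\sqrt{1+2\beta}-1)\rceil$. Then the following event is overwhelming:

$$Q(v_0)\le rs+O(u)\qquad\text{and}\qquad\rho_{\tilde x}\le n^{4\beta^2r^2/(1+2\beta)+o(1)}. \tag{6}$$

For $t\le n+1$, let $L_t$ be the optimal loss under $\mathbb P_t$. Put $\lambda_t=\mathbb EL_t$, $W_t=W_{q_t}$ and $H_t=\{L_t\le\beta(rs+u)^2\}$.

**Lemma 6.** Suppose that $\epsilon(n)\le as$. Then $\lambda_t$ is nonincreasing, $\lambda_1=O(s^2)$, $\mathbb P(H_t^c)\le4/s$, and $\mathbb E_t\Delta(x_t)^2=O(1+L_t)$. For $0<\alpha\le1$ and all $i,j$,

$$\mathbb P\big(|\log(W_i/W_j)|>\alpha\big)\le3|\lambda_i-\lambda_j|/\alpha^2. \tag{7}$$

**Theorem 4.** (Upper bound on the simple regret) If $\epsilon(n)\le as$ and $r>\psi(a)$, then STS-PBO with (5) has $SR\le rs+O(\sqrt s)$, for every noise level and every schedule.

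**Theorem 5.** (Upper bound on the mean regret) If $\epsilon(n)\le as$ and $r>\varphi(a)$, then STS-PBO with (5) has $MR\le rs+O(\sqrt s)$, provided that $\eta=O(s)$ and $M\le n/\log^3n$.

Letting $r$ approach the thresholds from both sides gives the main result.

**Corollary 2.** Fix $a>0$. Let $n\to\infty$ and $\eta\to\infty$ with $\eta=O(s)$, along any schedules with $M\le n/\log^3n$. With the supremum over priors satisfying $\epsilon(n)\le as$ and the infimum over tuning rules,

$$\sup\,\inf\frac{MR}{s}\to\varphi(a),\qquad\sup\,\inf\frac{SR}{s}\to\psi(a).$$

The values of $f$ in Section 4 are of order $s$. The noise regime of Corollary 2 therefore includes both constant and vanishing noise-to-signal ratios.

## 6. Numerical values and discussion

The table evaluates (2), in units of $s$.

| Shortlist regret $a$ | Simple regret $\psi(a)$ | Mean regret $\varphi(a)$ |
|---|---|---|
| $a\to0$ | $\sim(a^2/2)^{1/3}$ | $\sim a^{1/2}$ |
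| 0.01 | 0.038 | 0.100 |
| 0.1 | 0.190 | 0.332 |
| 1 | 1.191 | 1.414 |
| $a\to\infty$ | $a+1/4+o(1)$ | $a+1/2+o(1)$ |

*Consequences for (1).* The best point of a shortlist $S$ has rate at most $\log|S|$. By (F1), its root-mean-square regret is at most $\mathbb E\Delta_S+2$. If (1) held with $\Gamma$ replaced by $|S|n^{o(1)}$, it would give $MR\le(2a+o(1))s$ on our examples. Theorem 3 refutes this even without noise. Theorem 1 refutes it with any constant in place of 2, because $\varphi(a)/a$ is unbounded. The latter conclusion holds at every fixed $\eta>0$, since multiplying $f$ and the noise by $\min\{1,\eta/\eta_0\}$ only rescales $\beta$.

*Satisficing still improves on TS.* Take Problem I with $r=a/2$, small $\delta$ and arbitrarily large $G$, so that $\epsilon(1)\le as$. At each step, TS selects $o$ with probability $\mathbb P(f(o)=f_*)\le\mathbb P(\mathcal G^c)=o(1/n)$. By (10) in the appendix, its simple regret is at least $(G-1-o(1))s$. So TS has no bound in terms of $a$ and $s$ alone, whereas STS-PBO does.

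*Scope.* The results are asymptotic and concern the exact minimizer of (3), not its finite-sample approximation. The examples use a nonzero mean function and specially chosen covariances. Evaluation times that depend on the outcome, as in the battery study of [1], are outside the model.

## 7. Conclusions

In this article, we determined the worst-case price of letting rate-distortion theory choose the target in parallel BO. Relative to a shortlist with regret $as$, the mean regret is $\varphi(a)s$ and the simple regret is $\psi(a)s$, to leading order. A fixed multiplier approaches each value. Neither a self-adaptive multiplier nor a different allocation of the budget to workers improves it. At small fixed noise levels the upper bounds remain valid, and the simple regret bound is exact for $a\ge0.113$. The other low-noise values remain open.

## Appendix. Proofs of regret bounds

*A.1. Proofs for Sections 3 and 4*

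**Proof of Lemma 1.** A target with conditional law $p$ and marginal $\nu$ has loss

$$\mathbb E\Big[\mathrm{KL}(p\|\nu)+\beta\sum_xp(x)\Delta(x)^2\Big]\ge\mathbb E[-\log W_\nu],$$

with equality exactly when $p(x)=\nu(x)w_x/W_\nu$. Conversely, for any $\nu$ this conditional law has loss at most $\mathbb E[-\log W_\nu]$. Hence $q$ minimizes $\mathbb E[-\log W_\nu]$, and the optimal target has the stated form.

Moving $q$ a fraction $\tau$ toward $x$ gives $\tau^{-1}\mathbb E\log(1+\tau(\rho_x-1))\le0$. Monotone convergence as $\tau\downarrow0$ yields $\mathbb E\rho_x\le1$. Equality on the support follows from $\sum_xq(x)\rho_x=1$. ∎

**Proof of Lemma 2.** By (4), the continuous function $G-v-\ell(v)$ is positive on $[0,Z]$. This proves the first claim.

For the second, $b=r^2/(1+2r)$, and the Cauchy-Schwarz inequality gives

$$\sigma^2(z-v)^2+bv^2\ge\frac{z^2}{\sigma^{-2}+b^{-1}}=r^2.$$

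So $\sigma(z-v)\ge\ell(v)$ on $[0,v_*]$. On $[v_*,G]$ both sides are affine and the inequality holds at both ends. On $[G,z]$ we have $\ell=0$. Shadows are covered because $\sigma\le1$. ∎

*A.2. Proofs of the lower bounds*

**Proof of Lemma 3.** We work under $\mathbb P_t$ and drop the index $t$. Each observation involves at most one latent variable, so the latent variables are still independent Gaussians with variances at most one.

*Case 1: $\beta\le1/s$.* Masking at $v=0$ gives $\mathbb Ef(x)\le f(o)-2\delta s$. So $F=\{f(x)>f(o)-1\}$ has probability at most $n^{-\delta^2}$. On $F$,

$$\rho_x-\rho_o\le(1-w_o)/W\le\beta\,\Xi^2e^{\Xi^2/s}.$$

Off $F$ we have $\Delta(x)^2-\Delta(o)^2\ge1$, and since $W\le1$,

$$\rho_o-\rho_x\ge w_o-w_x\ge\beta e^{-\Xi^2/s}.$$

Regularity and (F1) give $\mathbb E[\Xi^4e^{2\Xi^2/s}]\le e^{O(s)}$. They also show that, with probability at least $1/2$, $F$ fails and $\Xi=O(s)$. By Cauchy-Schwarz,

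$$\mathbb E[\rho_x-\rho_o]\le\beta\big(e^{O(s)}n^{-\delta^2/2}-e^{-O(s)}\big)<0.$$

Thus $\mathbb E\rho_x<1$, and $q(x)=0$ by Lemma 1.

*Case 2: $\beta>1/s$.* Choose a decoy group $k$ that does not involve $\theta$, and let $\nu$ be uniform on it. Put $\Omega=\mathcal G_k\cap\{\theta\le Zs\}$. On $\Omega$, some decoy of group $k$ is at least $Gs$, and all points depending on $\theta$ are below $Gs$. Hence on $\Omega$ the quantities $\tau=f_*/s-G\ge0$, $w_o$ and $W_\nu$ are functions of the other latent variables.

We claim that on $\Omega$, for all $v\ge0$,

$$\exp\big(-s^2[v^2/2+\beta(\tau+\ell(v))^2]\big)\le s^2(w_o+W_\nu). \tag{8}$$

For $v\in[v_*,G]$, the left side is at most $s^2W_\nu$ by the definition of $\mathcal G_k$. For $v>G$, it is at most its value at $G$. For $v<v_*$, put $p=v^2/v_*^2$. Then $\ell(v)^2=(1-p)r^2+p\ell(v_*)^2$, and hence $\ell(v)\ge(1-p)r+p\ell(v_*)$. Expanding the squares gives

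$$(\tau+\ell(v))^2\ge(1-p)(\tau+r)^2+p(\tau+\ell(v_*))^2.$$

So the left side of (8) is at most $w_o^{1-p}(s^2W_\nu)^p$, which proves the claim.

Fix the other latent variables so that $\mathcal G_k$ holds. Split $\{\theta\le Zs\}$ according to $j=\lfloor(\theta-\delta s)_+\rfloor\le Zs$. Piece $j$ has probability at most $e^{-j^2/2}$. On it $\theta\le j+2\delta s$, so masking gives $\Delta(x)\ge s(\tau+\ell(j/s)+\delta)$. Using (8), $\beta>1/s$ and $\mathbb P(\theta\le Zs)\ge1/2$, we obtain

$$\mathbb E[w_x\mid\text{other latent variables},\ \theta\le Zs]\le2(Zs+1)s^2e^{-\delta^2s}(w_o+W_\nu)\le\tfrac18(w_o+W_\nu).$$

On $\{\theta\le Zs\}$, $w_x$ is nondecreasing in $\theta$ and $1/W$ is nonincreasing. Their conditional covariance is therefore at most zero. With Lemma 1,

$$\mathbb E[\rho_x1_\Omega]\le\tfrac18\,\mathbb E[(w_o+W_\nu)/W]\le\tfrac14. \tag{9}$$

Since $q(x)\rho_x\le1$,

$$q(x)=\mathbb E[q(x)\rho_x]\le q(x)/4+\mathbb P(\mathcal G^c)+\mathbb P(\theta>Zs).$$

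The last probability is at most $n^{-(Z-\delta)^2}$, which proves the first bound.

For $x=h_i$ in Problem III, take $Z=z$. On $\{\theta_i>zs\}$ we have $f(h_i')\ge f(h_i)+\delta s$, so $\rho_{h_i}\le e^{-\delta^2s}\rho_{h_i'}$. By Lemma 1, this event contributes at most $1/4$ to $\mathbb E\rho_{h_i}$. Together with (9), this gives $q(h_i)\le q(h_i)/2+\mathbb P(\mathcal G^c)$. ∎

**Proof of Lemma 4.** Round each level $y\in[0,Gs]$ up to a multiple $y'$ of $1/s$. For large $n$, a standard normal exceeds $y'$ with probability at least $2s^{-2}e^{-y^2/2}$. The number of decoys in a group that exceed $y'$ is thus binomial with mean at least $n^{\delta^2}$. It falls below half its mean with probability at most $\exp(-n^{\delta^2}/8)$. There are $O(s^2)$ rounded levels, so $\mathbb P(\mathcal G^c)\le n^{-5}$.

Also $\operatorname{Var}\Xi\le4$ by (F1). Doob's inequalities for the martingales $\mathbb P_t(\mathcal G^c)$ and $\mathbb E_t\Xi$ show that all posteriors are regular with probability at least $1-n^{-2}-4/s^2$.

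Let $T$ be the first step at which the posterior is irregular or some $\theta$ in the family has $\mathbb E_t\theta>\delta s$. By Lemma 3, each step $t<T$ selects a point depending on a given $\theta$ with conditional probability at most $n^{-1-c}$, for some $c>0$. The chance of $k$ such selections is at most $n^{-ck}$. There are $n^{O(1)}$ latent variables. So for suitable constants $k$ and $C$, the following hold with probability $1-o(1)$:

- each variable of the family is involved in fewer than $k$ selections before $T$;
- all latent variables have absolute value at most $Cs$;
- all $|\xi_t|\le2\eta s$.

Suppose that these hold and $T\le n$. Let $\sigma_j\in(0,1]$ be the coefficients of $\theta$ in its available observations. Then

$$\mathbb E_T\theta=\frac{\sum_j\sigma_j(\sigma_j\theta+\xi_j)}{\eta^2+\sum_j\sigma_j^2}\le k\Big(\frac C{\eta^2}+\frac2\eta\Big)s\le\delta s$$

once $\eta\ge\eta_0$. So $\mathbb P_T$ must be irregular, which has probability $o(1)$. ∎

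**Proof of Theorem 1.** Choose $G\in(1,1+a)$ with $r^2<G(G-1)$, so that $v_*>1$. Choose $Z\in(1,v_*)$, and then $\delta<Z-1$ small enough for Lemma 2. By (F2), $f_*=(G+\delta+o(1))s$ in mean and in probability. Any set $S$ of $\lfloor n^{1-3\delta}\rfloor$ decoys has

$$\mathbb E\Delta_S=(G+\delta-\sqrt{1-3\delta}+o(1))s,$$

which is at most $as$ for small $\delta$. Take $c=3\delta$.

Let $E_t$ be the event that all decoys have posterior mean at most $\delta s$ at step $t$. By Lemma 4, $\mathbb P(E_t)=1-o(1)$. On $E_t$ the known point has the largest posterior mean, because masking gives $G-r\ge3\delta$. Since $x_t$ is independent of $f$ given $D_t$,

$$\mathbb E\Delta(x_t)\ge\mathbb E[1_{E_t}\Delta(o)]\ge(1-o(1))(r+\delta/2)s\ge rs.\qquad∎$$

**Proof of Theorems 2 and 3.** Both hypotheses say that $\sigma(z-1)<a$. Indeed, for $z=1+2r$ we have $\sigma^2(z-1)^2=2r^3/(1+2r)$. By (F1) and (F2), again $f_*=(G+\delta+o(1))s$. The set $S$ of hidden points has

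$$\mathbb E\Delta_S=\big(\sigma(z-\sqrt{1-3\delta})+5\delta+o(1)\big)s,$$

which is at most $as$ for small $\delta<z-1$. Take $c=3\delta$.

We show that with probability $1-o(1)$ no hidden point is selected. In Problem III, Lemmas 2–4 bound the chance of such a selection by $o(1)+2nKn^{-3}$. In Problem II, all $\mathbb E_t\theta_i$ are zero until the first such selection, whatever $\eta$ is. The chance is then at most

$$o(1)+2nK\big(n^{-3}+n^{-(\sqrt2-\delta)^2}\big)=o(1),$$

because $3\delta>2\sqrt2\,\delta$.

The event that a given decoy is first selected at step $t$ is independent of its value. At most $n$ decoys are selected, so for any algorithm,

$$\mathbb P(\text{some selected decoy exceeds }s)\le n\,\mathbb P(N(0,1)>s)\le1/s. \tag{10}$$

With probability $1-o(1)$, all $\theta_i\le s$, and then all shadows are at most $(G-z+1)s\le s$. Finally, $f(o)=s$. So with probability $1-o(1)$, every selected value is at most $s$ while $f_*\ge(1+r+\delta/2)s$. Since regret is nonnegative, $SR\ge rs$ for large $n$. ∎

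*A.3. Proofs of the upper bounds*

**Proof of Lemma 5.** For fixed $q$, the quantile $Q(v)$ is a 2-Lipschitz function of $f$. Fix integers $j\in[0,Cs+1]$ and $v\in[u,Cs]$, and set

$$d=\mathbb EQ(v)-(j-v)_+-7u,\qquad E=\{J\le j,\ \Delta(\tilde x)<d\}.$$

We claim that $p=\mathbb P(E)<e^{-u^2/4}$. Suppose otherwise.

Write $f=\mu+g$, where $g$ is a linear function of a standard Gaussian vector $\theta$. Let $\theta''$ be an independent standard Gaussian vector. Choose $\kappa\in[0,1]$ with $\kappa j=\min\{j,v-u\}$, and put $\theta'=\kappa\theta+\sqrt{1-\kappa^2}\,\theta''$. Primes mark quantities computed from $\theta'$ or $\theta''$.

Given $E$, the pair $(\tilde x,\theta)$ has density at most $e^{j^2/2}/p$ with respect to $q\otimes\mathcal N$, and $\tilde x$ has density at most $1/p$ with respect to $q$. Apply the chain rule, and (F4) conditionally on $\tilde x$. The law of $(\tilde x,\theta')$ given $E$ then has divergence from $q\otimes\mathcal N$ at most

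$$\kappa^2\big(j^2/2+\log(1/p)\big)+(1-\kappa^2)\log(1/p)\le(v-u)^2/2+u^2/4.$$

By the definition of $Q$, the event $F=\{\Delta'(\tilde x)<Q'(v)\}$ has measure at most $e^{-v^2/2}$ under $q\otimes\mathcal N$. By (F3) and $(v-u)^2\le v^2-u^2$,

$$\mathbb P(F\mid E)\le\frac{v^2-u^2/2+2\log2}{v^2}\le1-\frac1{4C^2s}.$$

Thus $\mathbb P(E\setminus F)>5e^{-u^2/2}$ for large $n$.

The density bound also gives $\mathbb P(E,\ g(\tilde x)>j+u)\le e^{j^2/2-(j+u)^2/2}\le e^{-u^2/2}$. By (F1), each of the four inequalities

$$g''(\tilde x)\ge-u,\qquad f_*\ge\mathbb Ef_*-u,\qquad f_*'\le\mathbb Ef_*+u,\qquad Q'(v)\ge\mathbb EQ(v)-2u$$

fails with probability at most $e^{-u^2/2}$. So some outcome in $E\setminus F$ satisfies all four, as well as $g(\tilde x)\le j+u$. At that outcome,

$$\begin{aligned}\mathbb EQ(v)-2u\le\Delta'(\tilde x)&=\Delta(\tilde x)+(f_*'-f_*)+(1-\kappa)g(\tilde x)-\sqrt{1-\kappa^2}\,g''(\tilde x)\\&<d+(1-\kappa)j+4u\\&\le d+(j-v)_++5u=\mathbb EQ(v)-2u.\end{aligned}$$

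This contradiction proves the claim.

Take a union bound over the $O(s^2)$ pairs $(j,v)$ and over the events $Q(v)>\mathbb EQ(v)+2u$. The lemma follows by using $j=\lceil J\rceil$. ∎

**Proof of Corollary 1.** Write $\tilde\Delta=\Delta(\tilde x)$ and

$$V=\sqrt{-\beta^{-1}\log W}=\min_p\Big(\beta^{-1}\mathrm{KL}(p\|q)+\sum_xp(x)\Delta(x)^2\Big)^{1/2}.$$

The second form shows that $V$ is 2-Lipschitz. Since $\mathbb EV\le\sqrt{L/\beta}$, the event $V\le rs+3u$ is overwhelming. We have $\log\rho_{\tilde x}=\beta(V^2-\tilde\Delta^2)$ and $\mathbb P(\rho_{\tilde x}\le e^{-\beta u^2})\le e^{-\beta u^2}$, so $\tilde\Delta\le V+u$ is overwhelming too. On these events, $J^2=2\beta(V^2-\tilde\Delta^2)_+=O(s^2)$. We intersect them with the event of Lemma 5 for a large enough $C$.

If $J\le v_0$, then $Q(v_0)\le\tilde\Delta+10u\le rs+14u$. Otherwise Cauchy-Schwarz gives $\tilde\Delta+J\le\sqrt{1+2\beta}\,V$, and

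$$Q(v_0)\le\sqrt{1+2\beta}\,V-v_0+10u\le rs+O(u).$$

For the second inequality in (6), we may assume $J\ge3s^{3/4}$. Choose $\omega\in[s^{3/4},s^{3/4}+1)$ such that $v=J-\omega$ is an integer. Since $W\ge e^{-v^2/2-\beta Q(v)^2}$,

$$J^2+2\beta\tilde\Delta^2=2\beta V^2\le(J-\omega)^2+2\beta(\tilde\Delta+\omega+10u)^2.$$

Expanding and dividing by $2\omega$ gives $J\le2\beta\tilde\Delta+O(s^{3/4})$. Therefore

$$(1+2\beta)J^2\le4\beta^2\tilde\Delta^2+2\beta J^2+O(s^{7/4})=4\beta^2V^2+O(s^{7/4}).$$

The claim follows from $\rho_{\tilde x}\le e^{J^2/2}$. ∎

**Proof of Lemma 6.** Let $S$ attain $\epsilon(n)$, and put $\zeta_t=(\mathbb E_t(\Delta_S-\mathbb E\Delta_S)^2)^{1/2}$. By (F1), $\mathbb E\zeta_t^2\le4$. The best point of $S$ is a target with rate at most $s^2/2$. By (5),

$$L_t/\beta\le(r^2-a^2)s^2+(as+\zeta_t)^2\le(rs+\zeta_t)^2.$$

This gives $\lambda_1=O(s^2)$ and, by Markov's inequality, $\mathbb P(H_t^c)\le4/s$.

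Under $\mathbb P_t$, write $f=\mu+g$ and let $f''=\mu+g''$ be an independent copy. Then $\Delta(x_t)$ has the law of

$$\Delta''(\tilde x_t)=\Delta(\tilde x_t)+(f''_*-f_*)+g(\tilde x_t)-g''(\tilde x_t).$$

By (F3), $\mathbb E_tg(\tilde x_t)^2/4\le\mathbb I_t(\tilde x_t;f)+\frac12\log2$. So each term has second moment $O(1+L_t)$.

For $i<j$, put $U=W_i/W_j$. Since $q_i$ is determined by $D_j$, Lemma 1 under $\mathbb P_j$ gives $\mathbb EU\le1$. Hence

$$0\le\mathbb E[U-1-\log U]\le\lambda_i-\lambda_j.$$

This proves monotonicity. It also proves (7), because $e^y-1-y\ge\alpha^2/3$ for $|y|\ge\alpha$. ∎

In the remaining proofs, $\mathcal F_t$ is generated by $f$ and all $(x_i,y_i)$ with $i<t$. Given $\mathcal F_t$, the point $x_t$ has law $q_t$.

**Proof of Theorem 4.** By (5), $r>\psi(a)$ is equivalent to $r(\sqrt{1+2\beta}-1)<1$. So $e^{-v_0^2/2}\ge n^{-1+c}$ for some $c>0$.

Call step $t$ *good* if the first inequality in (6) holds for $q_t$. This event belongs to $\mathcal F_t$. By Lemma 6 and Corollary 1, it fails with probability at most $5/s$. By Markov's inequality, at least half the steps are good with probability at least $1-10/s$.

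Given $\mathcal F_t$, a good step selects a point with regret at most $rs+O(u)$ with probability at least $n^{-1+c}$. The chance that at least $n/2$ steps are good and all of them miss is at most $(1-n^{-1+c})^{n/2}$. So $\min_t\Delta(x_t)\le rs+O(u)$ outside an event of probability $O(1/s)$. On that event, bound the minimum by $\Delta(x_1)$. By Lemma 6 and Cauchy-Schwarz, its contribution is $O(\sqrt s)$. ∎

**Proof of Theorem 5.** By (5), $r>\varphi(a)$ is equivalent to $4\beta^2r^2<1+2\beta$. By Corollary 1, there is $c>0$ such that, on $H_t$, the event $\rho_{\tilde x_t}\le n^{1-c}$ is overwhelming under $\mathbb P_t$. Set $B=s^{3/2}$ and $\alpha=1/B$, and define

$$\rho_t=\frac{w_{x_t}}{W_t},\qquad\hat\rho_t=\rho_t1\{\rho_t\le n^{1-c}\},\qquad\chi_t=1_{H_t}\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{y_t-\mathbb E_tf_*}{B}\Big).$$

*Step 1: reduction to the bounded score $\chi_t$.* Under $\mathbb P_t$, weighting by $\rho_t$ turns the law of $(f,x_t)$ into that of $(f,\tilde x_t)$. On $H_t$, the variable $y_t-\mathbb E_tf_*$ has second moment $O(s^2)$ under both laws. Clipping moves a number $\frac12+y$ by at most $y^2/2$. Therefore

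$$B\,\mathbb E[\chi_t(\rho_t-1)]=\mathbb E\big[1_{H_t}\big(\Delta(x_t)-\Delta(\tilde x_t)\big)\big]+O(s^2/B).$$

On $H_t$ we have $\mathbb E_t\Delta(\tilde x_t)\le rs+u$. By Lemma 6, $\mathbb E[1_{H_t^c}\Delta(x_t)]=O(\sqrt s)$. Replacing $\rho_t$ by $\hat\rho_t$ changes the left side by $o(1)$. Thus

$$\mathbb E\Delta(x_t)\le rs+O(\sqrt s)+B\,\mathbb E[\chi_t(\hat\rho_t-1)]. \tag{11}$$

*Step 2: optimality after the result returns.* Let $k_i=\min\{1+iM,n+1\}$. The blocks $I_i=A_{k_i}\setminus A_{k_{i-1}}$ partition $\{1,\dots,n\}$, and $|I_i|\le2M$. For $t\in I_i$, write $t^-=k_{i-1}$ and $t^+=k_i$. Both $x_t$ and $\chi_t$ are determined by $D_{t^+}$, so Lemma 1 under $\mathbb P_{t^+}$ gives

$$\mathbb E[\chi_t\rho_tW_t/W_{t^+}]\le\mathbb E\chi_t.$$

Define

$$E_t=\{|\log(W_t/W_{t^-})|>\alpha\},\qquad F_i=\{|\log(W_{k_{i-1}}/W_{k_i})|>\alpha\}.$$

Outside these two events, $W_t/W_{t^+}\ge1-2\alpha$. Hence

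$$\mathbb E[\chi_t(\hat\rho_t-1)]\le2\alpha+\mathbb E[\hat\rho_t1_{E_t}]+\mathbb E[\hat\rho_t1_{F_i}]. \tag{12}$$

*Step 3: the events $E_t$.* The algorithm ignores pending points, and $t\notin A_{t^-}$. So the randomness used to draw $x_t$ is independent of $(f,D_t,D_{t^-})$, and $\mathbb E[\rho_t\mid f,D_t,D_{t^-}]=1$. By (7),

$$\mathbb E[\hat\rho_t1_{E_t}]\le\mathbb P(E_t)\le3|\lambda_t-\lambda_{t^-}|/\alpha^2.$$

An increment $\lambda_j-\lambda_{j+1}$ enters $|\lambda_t-\lambda_{t^-}|$ in two cases. If $t\le j<t^-$, then $t\in\{1,\dots,j\}\setminus A_{j+1}$. If $t^-\le j<t$, then $j<t<j+M$. Each case allows at most $M$ values of $t$, so

$$\sum_t\mathbb E[\hat\rho_t1_{E_t}]\le6M\lambda_1/\alpha^2.$$

*Step 4: the events $F_i$.* We have $\mathbb E[\hat\rho_t\mid\mathcal F_t]\le1$ and $\mathbb E\hat\rho_t^2\le n^{1-c}$. So $\sum_{t\in I_i}\hat\rho_t$ is at most $2M$ plus a sum of martingale differences with second moment at most $n^{1-c}|I_i|$. By (7), $\sum_i\mathbb P(F_i)\le3\lambda_1/\alpha^2$. Two applications of Cauchy-Schwarz give

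$$\sum_i\sum_{t\in I_i}\mathbb E[\hat\rho_t1_{F_i}]\le6M\lambda_1/\alpha^2+\sqrt{3\lambda_1n^{2-c}}/\alpha.$$

Averaging (11) and (12) over $t$, we obtain

$$MR\le rs+O(\sqrt s)+2+\frac{12M\lambda_1B^3}{n}+B^2\sqrt{3\lambda_1n^{-c}}.$$

Since $\lambda_1B^3=O(s^{13/2})$ and $M/n\le8/s^6$, the right side is $rs+O(\sqrt s)$. ∎

**References:**

[1] Song, X., & Jiang, B. (2023). Parallel Bayesian optimization using satisficing Thompson sampling for time-sensitive black-box optimization. arXiv preprint.

[2] Russo, D., & Van Roy, B. (2018). Satisficing in time-sensitive bandit learning. arXiv:1803.02855.

[3] Arumugam, D., & Van Roy, B. (2021). Deciding what to learn: A rate-distortion approach. In International Conference on Machine Learning, 373–382.

[4] Arumugam, D., & Van Roy, B. (2021). The value of information when deciding what to learn. Advances in Neural Information Processing Systems, 34, 9816–9827.

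[5] Kandasamy, K., Krishnamurthy, A., Schneider, J., & Póczos, B. (2018). Parallelised Bayesian optimisation via Thompson sampling. In International Conference on Artificial Intelligence and Statistics, 133–142.

[6] Takeno, S., & Iwazaki, S. (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.

[7] Takeno, S., & Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

[8] Xu, W., Zhu, Y., & Van Roy, B. (2026). An information-theoretic definition for open-ended learning. arXiv:2606.08369.

[9] Chu, Y., & Raginsky, M. (2026). Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611.

[10] Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Operations Research, 11(3), 399–417.

[11] Csiszár, I. (1974). On an extremum problem of information theory. Studia Scientiarum Mathematicarum Hungarica, 9, 57–71.

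[12] Bell, R. M., & Cover, T. M. (1980). Competitive optimality of logarithmic investment. Mathematics of Operations Research, 5(2), 161–166.

[13] Kontoyiannis, I. (2000). Pointwise redundancy in lossy data compression and universal lossy data compression. IEEE Transactions on Information Theory, 46(1), 136–152.

[14] Boucheron, S., Lugosi, G., & Massart, P. (2013). Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press.

[15] Bakry, D., Gentil, I., & Ledoux, M. (2014). Analysis and Geometry of Markov Diffusion Operators. Springer.
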